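# A First-Moment Law for the Control of Uncorrelated Multilayer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many nodes must be driven to control all layers of a multiplex network at once? We study dynamically decoupled layers whose replica nodes are identified independently and uniformly at random. The layers, their number and the notion of control are arbitrary, provided that adding drivers never destroys control. Let $k^\star$ be the least size at which the expected number of common driver sets reaches one. We prove that, with any prescribed probability below one, the minimum number of drivers is within a constant factor of $k^\star$. The constant depends only on that probability. When $k^\star\to\infty$ and $k^\star$ is a vanishing fraction of the $N$ nodes, the minimum lies with high probability between $k^\star-1$ and $(2+o(1))k^\star$, and the factor 2 is optimal. In this sparse regime we obtain two finer results. If a random set of $k^\star$ nodes controls each single layer with probability at least $(k^\star/N)^{o(1)}$, the minimum is asymptotic to $k^\star$. For structural controllability of a fixed number of layers, it is given by an explicit bin packing problem, up to an arbitrarily small change of capacity and relative error.

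---

The units of a cell, a brain or a financial system take part in several networks at the same time. An actuator is installed on a unit, and it can then act on every network to which that unit belongs. Controlling such a system therefore means finding one small set of nodes that works for all its layers. The basic question is how the size of this set depends on the individual layers.

For one layer, structural controllability [1] reduces to maximum matching [2], whose asymptotics on locally tree-like graphs are rigorously understood [3]. Menichetti, Dall'Asta and Bianconi [4] introduced the requirement of common driver nodes and analysed it by the cavity method for two locally tree-like layers. With two layers the problem is an instance of matroid intersection [5], and an exact algorithm is given in [6]. Multilayer versions based on dominating sets [7] and feedback vertex sets [8] have also been studied. When each layer only asks that one random set be met, the problem becomes random hitting set, which is analysed in [9, 10]. For $M$ general layers, the elementary bounds are the maximum and the sum of the single-layer driver numbers. These can differ by a factor $M$.

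Here we keep two assumptions of the uncorrelated ensembles of [4]: the layers evolve separately, and their replica nodes are identified at random. We drop the restrictions on the number of layers, their topology and their dynamics.

We show that one function of each layer, the probability that a random set of $k$ nodes controls it, determines the order of magnitude of the driver number. When many drivers are needed but their density is small, it determines that number within a factor $2+o(1)$ of an explicit first-moment estimate. Each driver node can supply a fixed amount of information, and the layers demand information in pieces that may be indivisible. The factor 2 is the worst-case loss in packing these pieces.

## RESULTS

We consider $N$ nodes and $M$ layers. Each layer $\alpha$ has $N$ replica nodes, which we call *sites* and number by $[N]=\{1,\dots,N\}$. Let $\mathcal F_\alpha$ be the family of sets of sites from which the layer can be controlled. We assume only that $\mathcal F_\alpha$ is nonempty and closed under taking supersets.

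In the *structural model* of [4], a layer is a directed network. A set $D$ belongs to $\mathcal F_\alpha$ when the sites outside $D$ are the heads of a matching, that is, of a set of links with distinct heads and distinct tails. Other admissible choices include Kalman controllability with given weights and one input per driver, control within an energy budget, domination, and control through feedback vertex sets.

Node $i$ occupies the site $\sigma_\alpha(i)$ of layer $\alpha$, where $\sigma_1,\dots,\sigma_M$ are independent uniform permutations. Independent random layers with relabelling-invariant laws take this form after conditioning on their isomorphism types. The minimum number of driver nodes is

$$N_D=\min\{|D|:\ \sigma_\alpha(D)\in\mathcal F_\alpha\ \text{ for all }\alpha\}.$$

We count each node once, whereas [4] counts its replicas.

Let $\pi_\alpha(k)$ be the fraction of $k$-element sets that belong to $\mathcal F_\alpha$. It is nondecreasing in $k$. Put

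$$\ell_\alpha(k)=-\ln\pi_\alpha(k),\qquad L(k)=\sum_\alpha \ell_\alpha(k).$$

The expected number of common driver sets of size $k$ is $\mathcal N(k)=\binom Nk e^{-L(k)}$. We define

$$k^\star=\min\Big\{k:\ L(k)\le \ln\tbinom Nk\Big\}.$$

**Theorem 1.** *For every $\varepsilon>0$ there is $A$ such that the following holds for all $N$, all $M$ and all layers. If $A\le k\le N/A$ and $L(k)\le\ln\binom Nk$, then with probability at least $1-\varepsilon$,*

$$N_D\le k+\frac{L(k)}{\ln(N/k)}+\varepsilon k.\tag{1}$$

*If $A\le k^\star\le N/A$, then with probability at least $1-\varepsilon$,*

$$k^\star-1\le N_D\le(2+\varepsilon)k^\star.\tag{2}$$

*The constant 2 cannot be lowered, even for two layers in the structural model.*

Without any restriction on $k^\star$, we still obtain the order of magnitude.

**Corollary.** *For every $\varepsilon>0$ there is $C$ such that, for all $N$, all $M$ and all layers, $k^\star/C\le N_D\le Ck^\star$ with probability at least $1-\varepsilon$.*

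The factor 2 disappears when no single layer is very demanding. In the limits below the layers may depend on $N$, and "w.h.p." means with probability tending to one.

**Theorem 2.** *Let $M$ depend arbitrarily on $N$. Suppose that $k^\star\to\infty$, $k^\star/N\to0$ and $\max_\alpha\ell_\alpha(k^\star)=o(\ln(N/k^\star))$. Then $N_D/k^\star\to1$ in probability.*

In the structural model the demands of a layer can be listed explicitly. For a set $T$ of sites, let $\delta(T)$ be $|T|$ minus the largest number of sites of $T$ that are heads of one matching. Every controlling set contains at least $\delta(T)$ sites of $T$, and the layer alone needs $\delta([N])$ drivers.

Start from $T_0=\emptyset$. While $\delta(T_{j-1})<\delta([N])$, choose a superset $T_j$ with larger $\delta$ that minimizes

$$\rho_j=\frac{|T_j|-|T_{j-1}|}{\delta(T_j)-\delta(T_{j-1})}.$$

This is a form of the principal partition of a matroid [11]. Let $k=\sum_\alpha\delta_\alpha([N])$, so that $k/M\le N_D\le k$. With step $j$ we associate $\delta(T_j)-\delta(T_{j-1})$ *items*, each of size

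$$\max\Big\{0,\ 1-\frac{\ln\rho_j}{\ln(N/k)}\Big\}.$$

Let $\mathcal B(c)$ be the least number of bins holding the items of all layers under two rules. Items of the same layer go into different bins, and a bin with more than one item has total size at most $c$.

**Theorem 3.** *In the structural model, fix $M$ and $0<\varepsilon<1$. Suppose that $k=\sum_\alpha\delta_\alpha([N])$ satisfies $k\to\infty$ and $k/N\to0$. Then w.h.p.*

$$\mathcal B(1+\varepsilon)-\varepsilon k\le N_D\le\mathcal B(1-\varepsilon)+\varepsilon k.$$

*A randomized polynomial-time algorithm w.h.p. finds a driver set satisfying the upper bound.*

## DISCUSSION

*The information supplied by a driver node –* Choosing $k$ nodes out of $N$ leaves $N/k$ candidates for each driver. A driver can therefore meet requirements of joint probability about $k/N$, which amounts to $\ln(N/k)$ units of information. The layers demand $L(k)$ units in total, and $k^\star$ is essentially the size at which supply meets demand. Theorem 1 says that, at low density, all other obstructions together cost at most a factor $2+o(1)$.

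*Optimality of the factor two –* Let $k\to\infty$ and $\Lambda=\ln(N/k)\to\infty$, and fix $0<\theta<1$. In the first layer, $\lfloor\theta k\rfloor$ sites have no incoming link and the others form a directed cycle. These $\lfloor\theta k\rfloor$ sites must be driven, and $\ell_1(k)=(\theta+o(1))k\Lambda$.

In the second layer, take a set $T$ of $\lceil N/\Lambda\rceil$ sites and a disjoint set of $|T|-k$ parents. Each site of $T$ receives links from exactly these parents. Each site outside $T$ receives links from all other sites. A set controls this layer exactly when it contains at least $k$ sites of $T$, so $\ell_2(k)=O(k\ln\Lambda)$.

Hence $k^\star=k$ for large $N$. W.h.p. only $o(k)$ of the nodes forced by the first layer fall in $T$, so $N_D=(1+\theta+o(1))k$. The bound (1) is thus attained for every $\theta$, and letting $\theta\to1$ proves the last assertion of Theorem 1.

*Jumps in the number of driver nodes –* One link changes $N_D$ by at most one in the structural model. The expected driver density of Poisson layers is therefore Lipschitz in the mean degree. The discontinuity reported in [4] must belong to the cavity solution followed there, and not to the minimum.

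Jumps do occur on a logarithmic scale. Let each layer contain $h$ disjoint sets of $s$ sites, each set receiving all possible links from its own $s-1$ parents and no others. Let the remaining sites receive links from all other sites. Take $h\to\infty$, $h/N\to0$ and $s=\lceil(N/h)^{1-a}\rceil$ with $0<a<1$. Each layer needs $h$ drivers and has $h$ items of size $a+o(1)$. For fixed $M$ and noninteger $1/a$, Theorem 3 gives

$$N_D/h\ \to\ \max\{1,\ M/\lfloor1/a\rfloor\}\quad\text{in probability}.$$

The limit jumps at $a=1/2,\dots,1/M$, although the single-layer driver number does not depend on $a$.

*Relation to threshold theorems –* Theorem 1 resembles the Kahn–Kalai conjecture [12], proved in fractional form in [13] and in full in [14]. Those theorems compare a threshold with the best of all first-moment obstructions and lose a logarithm. Here one explicit count suffices, and the loss is a sharp constant in the size of the solution.

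We use the spread method [13, 15] in the planted form of Mossel, Niles-Weed, Sun and Zadik [16]. The natural planted measure need not be spread enough, because it may put rare sites of several layers on one node. The main work is to rearrange that measure and to repair the sites lost in planting. Paying for a conditioned sample by its log-likelihood ratio is an idea from the covering lemmas of information theory [17]. Our count of bins is a randomized version of a bound for group bin packing [18].

In conclusion, the driver number of an uncorrelated multiplex can be estimated from its layers separately, however many there are. We do not determine the best constant at large driver density, and we do not treat correlated identifications. Theorems 1 and 2 assert existence and give no efficient algorithm.

## METHODS

*Conventions –* It suffices to prove (1) w.h.p. along any sequence with $k\to\infty$ and $\Lambda=\ln(N/k)\to\infty$, and with $13\varepsilon$ in place of $\varepsilon$. Fix $0<\varepsilon<1/20$. Implicit constants may depend on $\varepsilon$. Write

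$$\ell_\alpha=\ell_\alpha(k),\qquad L=L(k)\le k(\Lambda+1),\qquad \Gamma=(1-\varepsilon/2)\Lambda.$$

The uniform measure on any power of $[N]$ is denoted by $\mu$.

We may assume that $\ln M=o(k\Lambda)$. To see this, set aside the layers with $\ell_\alpha\le(k^2\Lambda)^{-1/\varepsilon}$. At most $L(k^2\Lambda)^{1/\varepsilon}$ layers remain. Find a driver set for these, and enlarge it if necessary to size at least $(1+\varepsilon)k$. The Bollobás–Thomason inequality [19] states that

$$1-\pi_\alpha(k')\le(1-\pi_\alpha(k))^{k'/k}\qquad(k'\ge k).$$

Our set is independent of the permutations set aside. It therefore fails in some layer set aside with probability at most $\sum\ell_\alpha^{1+\varepsilon}\le L/(k^2\Lambda)\to0$, where the sum runs over those layers.

*Conditioned sequences –* Let $r$ be an integer in $[(1+\varepsilon)k,(1+2\varepsilon)k]$, chosen in Lemma S2 below. Independently for each layer, draw $x_\alpha=(x_{\alpha1},\dots,x_{\alpha r})\in[N]^r$ with the following density relative to $\mu$. If $\{x\}$ is the set of entries of $x$ and $s$ is its size, then

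$$f_\alpha(x)=\begin{cases}\mathbf 1\{\{x\}\in\mathcal F_\alpha\}/\pi_\alpha(s),&s\ge k,\\ 1,&s<k.\end{cases}\tag{3}$$

We call the index $j$ of $x_{\alpha j}$ its *column*. Reveal the entries layer by layer, taking the columns of each layer in an independent uniformly random order. All these orders are drawn in advance. The *information* $\iota_{\alpha j}$ of an entry is the logarithm of $N$ times the conditional probability of its value given the past.

Since $f_\alpha\le e^{\ell_\alpha}$, the informations revealed in layer $\alpha$ up to any moment sum to at most $\ell_\alpha$. Also $\mathbb E[e^{-\iota_{\alpha j}}\mid\text{past}]\le1$, and hence $\mathbb E\iota_{\alpha j}\ge0$.

*Carriers –* We now cut the columns into pieces, each small enough to be realized by one node. Partition the layers into $G=O(1)$ groups. Fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2+1\le\Gamma$.

A *carrier* belongs to one group and one column. It has a real *load* and one coordinate for each layer of its group. Just before $x_{\alpha j}$ is revealed, open a carrier of load zero for its group and column, unless one is already open.

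Call the entry *bought* if $\iota_{\alpha j}>\lambda_2$. Such a site will be given a driver of its own. Let $\beta_{\alpha j}$ be the conditional probability, given the past, that the entry is bought. Update the open carrier as follows.

- If the entry is not bought, write $x_{\alpha j}$ in coordinate $\alpha$ and add $\iota_{\alpha j}+\beta_{\alpha j}$ to the load.
- If it is bought, write a fresh uniform site in coordinate $\alpha$ and add $\beta_{\alpha j}$ to the load.
- If the load now exceeds $\lambda_1$, close the carrier.

At the end, fill all unwritten coordinates with fresh uniform sites. A carrier is named by its group and its rank in the order of opening within that group. For a name $\gamma$, let $Y_\gamma$ be the final vector and $w_\gamma\le\Gamma$ the final load. An unused name gets a fresh uniform vector and load zero. Let $b$ be the number of bought entries and $c$ the number of closed carriers.

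**Lemma 1.** *For every fixed finite set $I$ of names and every value $y$ of $Y_I=(Y_\gamma)_{\gamma\in I}$,*

$$\mathbb E\Big[\mathbf 1\{Y_I=y\}\,e^{-\sum_{\gamma\in I}w_\gamma}\Big]\le\mu(y).$$

*Proof.* Start a product at 1. Whenever a coordinate of a carrier in $I$ is written, multiply by $N$, by the indicator that it agrees with $y$, and by $e^{-\text{(load added)}}$. The carrier that receives an entry is determined before the entry is revealed. The conditional mean of the factor is thus at most $e^{-\beta_{\alpha j}}(1+\beta_{\alpha j})\le1$, where the two terms come from the unbought and bought cases. The final uniform coordinates give factors of mean one. So the product is a supermartingale, and its final mean is at most one. ∎

*From bins to nodes –* A *packing* puts every opened carrier into one of $n$ bins, with at most one carrier of each group per bin. Bin $u$ receives a vector $X_u\in[N]^M$, formed from its carriers and from fresh uniform sites for the absent groups. The next statement is proved in the Supplemental Material.

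**Proposition 2.** *Let $n\le3k$ and $b_0$ be deterministic. Let $\mathcal E$ be an event of probability bounded away from zero on which $b\le b_0$ and the carriers are packed into $n$ bins, possibly using further randomness. Suppose that for some $\kappa=O(e^\Gamma)$,*

$$\mathbb P(\mathcal E,\ X_J=y)\le\kappa^{|J|}\mu(y)\quad\text{for all }J\subseteq[n]\text{ and all }y.\tag{4}$$

*Then w.h.p. $N_D\le n+b_0+2\varepsilon k+1$.*

*Proof of Theorem 1 –* Let each layer with $\ell_\alpha\ge\varepsilon^2k\Lambda$ form its own group. Merge the others into groups $g$ with $L_g=\sum_{\alpha\in g}\ell_\alpha\le2\varepsilon^2k\Lambda$, so that all but at most one have $L_g\ge\varepsilon^2k\Lambda$. Then $G=O(1)$. Take $\lambda_1=\varepsilon\Lambda$ and $\lambda_2=(1-2\varepsilon)\Lambda$.

We first bound the total load. Write $w^\pm$ for positive and negative parts, and put $V=\sum\beta_{\alpha j}+\sum w_\gamma^-$. The informations of layer $\alpha$ sum to at most $\ell_\alpha$, so

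$$\sum_\gamma w_\gamma^++\lambda_2b\le L+V,\qquad \sum_{\gamma\text{ in group }g}w_\gamma^+\le L_g+V.\tag{5}$$

Lemma 1 gives $\mathbb Ee^{-w_\gamma}\le1$. Unused names have load zero and $w^-\le e^{-w}$, so $\mathbb Ew_\gamma^-\le\mathbb P(\gamma\text{ is opened})$. At most $Gr+c$ carriers are opened, and $\mathbb E\sum\beta_{\alpha j}=\mathbb Eb$. By (5), $\varepsilon\Lambda(b+c)\le L+V$. Therefore

$$\mathbb EV\le Gr+\mathbb E(b+c)\le Gr+\frac{L+\mathbb EV}{\varepsilon\Lambda}.$$

Thus $\mathbb EV=O(k)$, and w.h.p. $V\le\varepsilon^2k\Lambda$.

Assume this bound on $V$. A one-layer group opens $r$ carriers. Any other group closes at most $3\varepsilon k$, by (5). Every group therefore opens at most $\bar r=\lceil(1+5\varepsilon)k\rceil$ carriers. Give carrier $\gamma$ the size $w_\gamma^+/\Gamma\in[0,1]$, and let $S$ be the total size. For large $N$,

$$S+b\le(L+V)/\lambda_2\le L/\Lambda+3\varepsilon k\le\bar r.$$

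By pigeonhole there is a deterministic $S_0\le\bar r$ for which

$$\mathcal E=\{V\le\varepsilon^2k\Lambda,\ \ S_0-\varepsilon k\le S\le S_0\}$$

has probability at least $\varepsilon/2$. Set $n=\lceil\bar r+S_0+\varepsilon k\rceil\le3k$ and $b_0=L/\Lambda+4\varepsilon k-S_0$. Then $b\le b_0$ on $\mathcal E$.

On $\mathcal E$, take the carriers in decreasing order of size and put each into a uniformly random admissible bin. A bin is admissible if it has no carrier of the same group and its total size would remain at most one.

At most $\bar r+S$ bins are inadmissible for a carrier of size $a$. If $a>1/2$, at most $2S\le\bar r+S$ bins are nonempty. If $a\le1/2$, let $m\le\bar r$ bins contain a carrier of the same group. Each of these has total size at least $a$, and every other inadmissible bin has total size above $1-a$. Since $S\le\bar r$, the number of inadmissible bins is at most

$$m+\frac{S-am}{1-a}\le\bar r+\frac{S-a\bar r}{1-a}\le\bar r+S.$$

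So there are always at least $\varepsilon k$ admissible bins.

To verify (4), specify for each bin of $J$ and each group either one of the first $\bar r$ names or that the group is absent. Given the carriers, a specification with $t$ names is realized with probability at most $(\varepsilon k)^{-t}$. It can be realized only if the names are distinct and their loads sum to at most $\Gamma|J|$. Applying Lemma 1 and summing over specifications gives

$$\mathbb P(\mathcal E,\ X_J=y)\le\Big(1+\frac{\bar r}{\varepsilon k}\Big)^{G|J|}e^{\Gamma|J|}\mu(y).$$

Proposition 2 now gives $N_D\le k+L/\Lambda+13\varepsilon k$ w.h.p. This proves (1) and the upper bound in (2).

For the lower bound, note that $\mathbb P(N_D\le j)\le\mathcal N(j)$ and

$$\mathcal N(j-1)\le\frac{j}{N-j+1}\,\mathcal N(j).\tag{6}$$

Since $\mathcal N(k^\star-1)<1$, we obtain $\mathbb P(N_D\le k^\star-2)\le1/(A-1)$. Optimality of the constant was shown in the Discussion. ∎

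## Supplemental Material

### I. Introduction

In Sec. II we show that the conditioned sequences can be repaired cheaply after a small loss. In Sec. III we prove Proposition 2. In Sec. IV we prove the Corollary and Theorem 2, and in Sec. V we prove Theorem 3.

### II. Independent sites and the repair of lost sites

**Lemma S1.** *From $\sigma_1,\dots,\sigma_M$ one can generate independent uniform vectors $Z_1,\dots,Z_N\in[N]^M$ such that, for every initial segment $P$ of the nodes, every $D\subseteq P$ and every $\alpha$,*

$$\sigma_\alpha(D)\supseteq\{Z_i(\alpha):i\in D\}\setminus\{Z_i(\alpha):i\in P\setminus D\}.$$

*Proof.* Treat the layers independently and the nodes in order. Suppose that $d$ distinct sites have appeared before node $i$. With probability $d/N$, let $Z_i(\alpha)$ be a uniformly chosen one of them. Otherwise put $Z_i(\alpha)=\sigma_\alpha(i)$, which, given the earlier $Z$'s, is uniform on the other $N-d$ sites. Thus the vectors are independent and uniform. The first node at which a site appears truly occupies it, which gives the inclusion. ∎

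Put

$$h=\lceil\varepsilon k\rceil,\qquad R=\lceil e^{(1-\varepsilon/4)\Lambda}\rceil,\qquad m_0=\lfloor k/\Lambda^2\rfloor.$$

For each layer draw two further lists, of $h$ and of $3kR$ independent uniform sites. Let $W_\alpha$ and $B_\alpha$ be their sets of values. Let $d_\alpha(T)$ be the least number of sites that must be added to $T$ to reach $\mathcal F_\alpha$.

**Lemma S2.** *There is an integer $r\in[(1+\varepsilon)k,(1+2\varepsilon)k]$ such that w.h.p., for all $C\subseteq[r]$ with $|C|\le m_0$,*

$$\sum_\alpha d_\alpha\Big(\big(\{x_{\alpha j}:j\notin C\}\cup W_\alpha\big)\setminus B_\alpha\Big)\le\varepsilon k.\tag{7}$$

*Proof.* Let $\mathcal P$ record which entries of the three lists of each layer are equal. By (3), $\mathcal P$ has the same law as for independent uniform entries. Given $\mathcal P$, the layers are independent. The distinct values in a layer form a uniform injection, conditioned on $\{x_\alpha\}\in\mathcal F_\alpha$ when $|\{x_\alpha\}|\ge k$.

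Among the $r+h\le2k$ entries of the first two lists, let $t_\alpha$ count those that lie in $B_\alpha$ or repeat an earlier entry. This number is stochastically dominated by $\mathrm{Bin}(2k,\eta)$, where $\eta=5kR/N=O(e^{-\varepsilon\Lambda/4})$. Hence

$$\mathbb P(t_\alpha>\varepsilon k/10)\le2^{2k}\eta^{\varepsilon k/10}=e^{-\Omega(k\Lambda)}.$$

Since $\ln M=o(k\Lambda)$, w.h.p. every $t_\alpha$ is at most $\varepsilon k/10$.

Put $m_\alpha=m_0+\min\{t_\alpha,\lfloor\varepsilon k/10\rfloor\}$, which is at most $\varepsilon k/5$ for large $N$, and

$$\Delta=\sum_\alpha\big[\ell_\alpha(r-m_\alpha)-\ell_\alpha(r+4m_\alpha)\big].$$

For fixed $m\le\varepsilon k/5$, the sum of $\ell_\alpha(r-m)-\ell_\alpha(r+4m)$ over the allowed $r$ telescopes to at most $5m\ell_\alpha$. Each difference is nondecreasing in $m$, and the dominating binomial does not depend on $r$. Some $r$ therefore satisfies

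$$\mathbb E\Delta=O\big((m_0+k\eta)L/k\big)=o(k).$$

Fix this $r$, a pattern $\mathcal P$ with all $t_\alpha\le\varepsilon k/10$, a set $C$ and a layer $\alpha$. Define the kept and lost sites by

$$K=\{x_{\alpha j}:j\notin C\}\setminus B_\alpha,\qquad H=\{x_\alpha\}\setminus K,$$

and write $m=|H|$ and $s=|K|+m\le r$. Then $|K|\ge r-m_\alpha\ge k$ and $m\le m_\alpha$. The set $W_\alpha$ has at least $h-t_\alpha\ge4m$ sites outside $\{x_\alpha\}\cup B_\alpha$. Let $W'$ consist of the first $4m$ of them.

First take the injection unconditioned. Given $K$ and $U=H\cup W'$, the set $H$ is a uniform $m$-subset of $U$. For $1\le d\le m$, consider

$$\mathcal A=\{H\subseteq U:\ |H|=m,\ K\cup H\in\mathcal F_\alpha,\ d_\alpha(K\cup(U\setminus H))\ge d\}.$$

If $H,H'\in\mathcal A$, adding $H\cap H'$ to $K\cup(U\setminus H)$ produces a superset of $K\cup H'$. So $|H\cap H'|\ge d$. This step is related to the minimal fragments of [14].

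Katona's shadow theorem [20] states that a family of $m$-sets with pairwise intersections of size at least $d$ has no more members than there are $(m-d)$-sets contained in its members. Thus

$$|\mathcal A|\le\binom{5m}{m-d}\le4^{-d}\binom{5m}{m}.$$

Moreover, $\mathcal A$ is empty unless $K\notin\mathcal F_\alpha$ and $K\cup U\in\mathcal F_\alpha$. That event has probability $\pi_\alpha(s+4m)-\pi_\alpha(s-m)$. Restoring the conditioning, under which $d_\alpha(K\cup W')\le m$, we get

$$\mathbb E\big[2^{d_\alpha(K\cup W')}\mid\mathcal P\big]\le1+\frac{\pi_\alpha(s+4m)-\pi_\alpha(s-m)}{\pi_\alpha(s)}\sum_{d\ge1}\frac{2^{d-1}}{4^d}\le\frac{\pi_\alpha(r+4m_\alpha)}{\pi_\alpha(r-m_\alpha)}.$$

Multiplying over the layers shows that (7) fails for this $C$ with conditional probability at most $e^\Delta2^{-\varepsilon k}$. There are $e^{o(k)}$ sets $C$, and $\Delta/k\to0$ in probability. A union bound finishes the proof. ∎

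### III. Realizing the bins by nodes

*Proof of Proposition 2.* Take the vectors of Lemma S1. Index the first $nR$ nodes by $(u,t)\in[n]\times[R]$, and reserve the next $h$ nodes. Let $\omega$ be an independent outcome of the whole carrier and packing construction, conditioned on $\mathcal E$, with bin vectors $X$. Put $q=\mathbb P(\mathcal E)$. Let $F$ be the density of $X$ relative to $\mu$. By (4), its marginal densities satisfy $F_J\le\kappa^{|J|}/q$.

We plant and resample as in [16]. Choose $\tau\in[R]^n$ uniformly. Form an $n\times R$ array $\widetilde Z$ from $Z$ by overwriting $Z_{u,\tau_u}$ with $X_u$ for each $u$. Then use fresh randomness to draw $(\omega',\tau')$ from the conditional law of $(\omega,\tau)$ given $\widetilde Z$. The triples $(\omega',\tau',\widetilde Z)$ and $(\omega,\tau,\widetilde Z)$ have the same law. Let $J=\{u:\tau'_u=\tau_u\}$.

For $t\in[R]^n$, write $\widetilde Z_t=(\widetilde Z_{u,t_u})_u$. The array $\widetilde Z$ has density

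$$\mathcal Z=R^{-n}\sum_tF(\widetilde Z_t),$$

so $\mathbb P(\mathcal Z\le\theta)\le\theta$ for every $\theta>0$. The resampling chooses $\tau'=t$ with probability $R^{-n}F(\widetilde Z_t)/\mathcal Z$. If $t$ agrees with $\tau$ exactly on $J_0$, then $\mathbb E[F(\widetilde Z_t)\mid X,\tau]=F_{J_0}(X_{J_0})$. Consequently

$$\mathbb P\Big(|J|>\frac k{\Lambda^3}\Big)\le\theta+\frac1{q\theta}\sum_{j>k/\Lambda^3}\binom nj\Big(\frac\kappa R\Big)^j\le\theta+\frac1{q\theta}\sum_{j\ge1}\Big(\frac{3e\Lambda^3\kappa}R\Big)^j.$$

As $\kappa/R=O(e^{-\varepsilon\Lambda/4})$ and $\theta$ is arbitrary, w.h.p. $|J|\le k/\Lambda^3$.

Drive the $h$ reserved nodes and the nodes $(u,\tau'_u)$ with $u\notin J$. The latter were not overwritten, so their original vectors are bin vectors of $\omega'$. For each bought entry of $\omega'$, also drive the node occupying that site.

The original vector of any other node of the array is either some $\widetilde Z_{u,t}$ with $t\ne\tau'_u$, or one of the $n$ overwritten vectors. These $nR$ vectors are independent, uniform and independent of $\omega'$. For the first kind this follows from the equality of laws above. The overwritten vectors are independent of $(\widetilde Z,\tau,\omega',\tau')$.

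Pad these vectors with fresh ones to a list of length $3kR$, which defines the sets $B_\alpha$. The vectors of the reserved nodes define the sets $W_\alpha$. Together with the sequences $x'_\alpha$ of $\omega'$, they have the law of Lemma S2 conditioned on an event of probability $q$. So (7) still holds w.h.p.

Let $C$ be the set of columns of the carriers that $\omega'$ puts in the bins of $J$. W.h.p. $|C|\le G|J|\le m_0$. By Lemma S1, the driven nodes occupy all of

$$\big(\{x'_{\alpha j}:j\notin C\}\cup W_\alpha\big)\setminus B_\alpha$$

in every layer. By (7), at most $\varepsilon k$ further nodes complete all layers. The total is at most $n+h+b_0+\varepsilon k$. ∎

### IV. Arbitrary densities and undemanding layers

*Proof of the Corollary.* If $k^\star=0$, then $N_D=0$. Otherwise $1\le N_D\le N$. We may assume $\varepsilon<1$. Take $A\ge3$ from Theorem 1 for $\varepsilon/2$, and put $k=\max\{k^\star,A\}$.

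If $k\le N/A$, then $\mathcal N(k)\ge1$ by (6). Hence (1) gives $N_D\le4k\le4Ak^\star$ with probability at least $1-\varepsilon/2$. If $k>N/A$, then $N_D\le N\le A^2k^\star$.

For the lower bound, put $k_0=\min\{k^\star-1,\lfloor N/3\rfloor\}\ge k^\star/3-1$. Then $\mathcal N(k_0)<1$, and (6) gives $\mathbb P(N_D\le k_0-j)\le2^{-j}$. Choose $j$ with $2^{-j}\le\varepsilon/2$, and use $N_D\ge1$ when $k^\star$ is bounded in terms of $j$. ∎

*Proof of Theorem 2.* The lower bound is in (2). For the upper bound, take $k=k^\star$. We first show that

$$\sum_j\mathbb E\iota_{\alpha j}^2\le\ell_\alpha(\ell_\alpha+4).\tag{8}$$

Let $z$ be $\ell_\alpha+2$ minus the information revealed so far in layer $\alpha$. Always $z\ge2$, so the next information $\iota$ satisfies $2+\iota^+\le z$. The elementary inequality $\iota-1+e^{-\iota}\ge\iota^2/(2+\iota^+)$ then gives

$$z^2-(z-\iota)^2\ge\iota^2+2z(1-e^{-\iota}).$$

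The last term has nonnegative conditional mean. Summing over the entries proves (8). By hypothesis, $\Sigma=\sum_{\alpha,j}\mathbb E\iota_{\alpha j}^2$ is therefore $o(k\Lambda^2)$.

Use a single group, with $\lambda_1=(1-0.7\varepsilon)\Lambda$ and $\lambda_2=0.1\varepsilon\Lambda$. Then $\mathbb Eb\le\Sigma/\lambda_2^2=o(k)$.

Fix a column $j$. Its informations are independent across layers, and their laws do not depend on $j$ because the orders are uniformly random. Their means are nonnegative and sum to at most $L/r\le\lambda_1-0.2\varepsilon\Lambda$. Their variances sum to at most $\Sigma/r$. Let $\Xi_j$ be the largest absolute value of a centred partial sum. Doob's inequality gives $\mathbb E\Xi_j\le2\sqrt{\Sigma/r}=o(\Lambda)$.

The $c_j$ carriers closed in this column cover an initial segment of the layers, so

$$c_j\lambda_1\le L/r+\Xi_j+\sum_\alpha\beta_{\alpha j}.$$

Since $c_j$ is a nonnegative integer, it follows that $0.2\varepsilon\Lambda\,c_j\le\Xi_j+\sum_\alpha\beta_{\alpha j}$. Summing over the columns gives $\mathbb Ec=o(k)$.

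Thus $\mathcal E=\{b\le\varepsilon k,\ c\le\varepsilon k\}$ holds w.h.p. Take $n=r+\lceil\varepsilon k\rceil$ and put the $u$-th carrier in bin $u$. Lemma 1 gives (4) with $\kappa=e^\Gamma$. Proposition 2 yields $N_D\le(1+7\varepsilon)k$ w.h.p. ∎

### V. Structural controllability and bin packing

*Proof of Theorem 3.* The sets of heads of matchings are the independent sets of a transversal matroid, and $\delta$ is its nullity. In particular $\delta$ is supermodular, and a set $D$ can be completed to a controlling set with $\delta([N]\setminus D)$ further sites. The ratios $\rho_j$ are nondecreasing, because $T_{j+1}$ was a candidate at step $j$.

Put $\Lambda=\ln(N/k)$ and fix an integer $Q\ge2M/\varepsilon$. An item of size $a$ has *level* $\lceil Qa\rceil\in\{0,\dots,Q\}$. In a given layer, let $U_l$ be the member of the chain reached after all steps of level at least $l$, with $U_{Q+1}=\emptyset$. Then $\delta(U_l)$ is the number of items of level at least $l$, and

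$$|U_l|\le Ne^{-(l-1)\Lambda/Q}.\tag{9}$$

*Lower bound.* Let $l_\alpha(i)$ be the largest $l\ge1$ with $\sigma_\alpha(i)\in U_l$, or zero if there is none. Call node $i$ exceptional if $\sum_\alpha l_\alpha(i)>Q+M$. By (9) and independence, the expected number of exceptional nodes is at most

$$N(Q+1)^Me^{-(1+1/Q)\Lambda}=o(k).$$

A common driver set $D$ has at least $\delta(U_l)$ nodes with $l_\alpha(i)\ge l$. Taking the items of layer $\alpha$ in decreasing order, we can assign them to distinct nodes of $D$ whose levels are at least their own. A node that is not exceptional receives total size at most $1+M/Q$. Give each item on an exceptional node its own bin. This shows that $\mathcal B(1+\varepsilon)\le N_D+o(k)$ w.h.p.

*Upper bound.* In each layer we build sets $D_l\subseteq U_l\setminus U_{l+1}$, initially empty. Define the *deficit*

$$e_l=\delta(U_l\setminus D_l)-\delta(U_{l+1}).$$

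Initially it equals the number of items of level $l$. Call a site of $U_l\setminus(U_{l+1}\cup D_l)$ *useful* if it lies in a circuit of $U_l\setminus D_l$. Adding a useful site to $D_l$ lowers $e_l$ by one.

Let $H$ be the set of useful sites. Deleting sites that lie in no circuit preserves nullity, so $\delta(U_{l+1}\cup H)-\delta(U_{l+1})=e_l$. The step following $U_{l+1}$ has minimal ratio, and hence

$$|H|\ge e_l\,e^{(1-l/Q)\Lambda}=\frac{e_l}{k}\,Ne^{-l\Lambda/Q}.\tag{10}$$

For $D=\bigcup_lD_l$, supermodularity gives $\delta(U_l\setminus D)-\delta(U_{l+1}\setminus D)\le e_l$ and $\delta([N]\setminus D)=\delta(U_0\setminus D)$. So at any stage $\sum_le_l$ further sites complete the layer.

Take a packing with $\mathcal B(1-\varepsilon)$ bins. In a bin with several items, the levels sum to at most $(1-\varepsilon/2)Q$. Process these bins in turn. Skip an item if the current deficit of its layer and level is below $k/\Lambda$. At most $M(Q+1)k/\Lambda=o(k)$ items are skipped.

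For the remaining items of the bin, scan fresh vectors $Z_i$ from Lemma S1 until one has a useful site for each item. Accept that node and add those sites to the corresponding sets $D_l$. For the analysis, extend $(Z_i)$ to an infinite independent sequence. By (10), each trial succeeds with probability at least

$$\theta=\Lambda^{-M}e^{-(1-\varepsilon/2)\Lambda}.$$

The expected number of trials is at most $k/\theta=o(N)$, so w.h.p. the nodes do not run out.

Condition on the accepted vectors, which determine all the acceptance rules. At each step, the expected number of rejected vectors equal to a given $z$ is at most $\mu(z)/\theta$. A given chosen site therefore appears on a rejected node with probability at most $k/(\theta N)=o(1)$. By Lemma S1, w.h.p. the accepted nodes occupy all but $o(k)$ of the chosen sites. Drive the missing ones directly.

The remaining deficits sum to the number of one-item bins plus the number of skipped items. Completing the layers thus gives at most $\mathcal B(1-\varepsilon)+o(k)$ drivers in total.

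Finally, the chains can be computed by submodular minimization and the useful sites by maximum matching. The construction uses only the levels of the items. For fixed $M$ and $\varepsilon$ there are boundedly many bin types, so a best packing with the stated level sums can be found by enumerating their multiplicities. The whole procedure runs in polynomial time. ∎
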